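\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Leb}{\mathcal L}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title[Plans as mixtures of maps]{$\mathcal W_\infty$-transport with non-discrete target:\\ plans as mixtures of maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bansil and Kitagawa proved that for an atomless source, a finite target and any measurable cost, a perfect matching in the $\omega$-transport graph yields a transport map of $\infty$-cost at most $\omega$. We extend this passage from plans to maps to non-discrete targets and singular plans. Under any one of three conditions, the first of which is automatic in their setting, a plan is an average of transport maps that all have the prescribed marginals. This also extends a theorem of Sudakov beyond absolutely continuous plans. We give two applications: a Hall-type condition for the existence of a map, valid for all Borel costs, and the equivalence of plans and maps for semialgebraic costs when the source has a density in $\R^n$, $n\ge2$, and the target is any measure on a semialgebraic curve.
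\end{abstract}
\maketitle

\section{Introduction}

\subsection{Problem Statement}
This paper concerns the question of when a plan in the $\mathcal W_\infty$-transport problem can be replaced by a map, if the cost has no regularity and the target is not discrete.

Let $(X,\mu)$ and $(Y,\nu)$ be standard Borel probability spaces and let $c:X\times Y\to[0,\infty)$ be Borel. A \emph{plan} is a member of the set $\Pi(\mu,\nu)$ of measures on $X\times Y$ with marginals $\mu$ and $\nu$. Its \emph{$\infty$-cost} is $\|c\|_{L^\infty(\pi)}$, and the problem is to minimize this quantity. A \emph{transport map} is a Borel map $T:X\to Y$ with $T_\#\mu=\nu$; its cost is that of the plan $(\Id\times T)_\#\mu$. We write $G_\omega$ for the bipartite graph with vertex classes $X$ and $Y$ and edge set
\[
E_\omega:=\{(x,y)\mid c(x,y)\le\omega\}.
\]

When $Y$ is finite, merging the points of $X$ that have the same neighbors turns $G_\omega$ into a finite weighted graph. The main theorem of Bansil and Kitagawa \cite{BK} says that this graph has a (fractional) perfect matching exactly when some plan has $\infty$-cost at most $\omega$, and that the plan may be taken to be a map if $\mu$ has no atoms. The first assertion has classical counterparts for general targets. The second is false for general targets, and it is the one we improve.

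\subsection{Main results}
For a finite measure $\rho$ on $X\times Y$, we denote by $\rho_X,\rho_Y$ its marginals, by $\rho_x$ the conditional law of $y$ given $x$, and by $\rho^y$ the conditional law of $x$ given $y$.

\begin{defin}
A plan $\pi\in\Pi(\mu,\nu)$ is a \emph{mixture of maps} if there are a standard probability space $(\Omega,\mathbb P)$ and a Borel map $(t,x)\mapsto T_t(x)$ from $\Omega\times X$ to $Y$ such that
\[
(T_t)_\#\mu=\nu\ \text{ for a.e. }t,\qquad \pi=\int(\Id\times T_t)_\#\mu\,d\mathbb P(t).
\]
It is \emph{diffuse} if for every Borel map $S:Y\to X$,
\[
\pi\{(x,y)\mid x=S(y)\text{ and $\pi_x$ is not a Dirac mass}\}=0.
\]
In particular, $\pi$ is diffuse if almost every $\pi^y$ is atomless.
\end{defin}

\begin{defin}
Let $\rho$ be a finite measure on $X\times Y$.
\begin{enumerate}
\item The \emph{walk measure} of length $L\ge1$ is
\[
P^L_\rho:=\rho_Y(dy_0)\,\rho^{y_0}(dx_1)\,\rho_{x_1}(dy_1)\cdots\rho^{y_{L-1}}(dx_L)\,\rho_{x_L}(dy_L).
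\]
We say $\rho$ has \emph{atomless bridges} if, for some $L$, the conditional law of $(x_1,\dots,x_L)$ given $(y_0,y_L)$ under $P^L_\rho$ is almost everywhere atomless.
\item We say $\rho$ is of \emph{convolution type} if $X=Y=\R^n$ and the image of $\rho$ under $(x,y)\mapsto(x,y-x)$ is absolutely continuous with respect to $\Leb^n\otimes\lambda$, for some atomless probability measure $\lambda$.
\item We say $\rho$ has \emph{closed sum space} if the space $\mathcal S$ of functions $f(x)+g(y)$, with $f,g$ real and Borel, is closed in $L^0(\rho)$, that is, under convergence in measure.
\end{enumerate}
\end{defin}

\begin{rmk}\label{rmk:ac}
If $\alpha$ is atomless, any product $\alpha\otimes\beta$ has atomless bridges with $L=1$. By Lemma \ref{lem:basic}, so does every $\rho\ll\alpha\otimes\beta$. Hence if $\mu$ is atomless and $Y$ is finite or countable, \emph{every} plan has atomless bridges.
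\end{rmk}

Our main result is the following.

\begin{thm}\label{thm:main}
Let $\pi\in\Pi(\mu,\nu)$ satisfy one of these conditions:
\begin{enumerate}
\item[(a)] $\pi$ has atomless bridges;
\item[(b)] $\pi$ is of convolution type;
\item[(c)] $\pi$ is diffuse and has closed sum space.
\end{enumerate}
Then $\pi$ is a mixture of maps $T_t$. In particular, for every Borel cost $c$, almost every $T_t$ has $\infty$-cost at most $\|c\|_{L^\infty(\pi)}$, and almost every $T_t$ is optimal if $\pi$ is.

If one of the conditions also holds with the roles of $X$ and $Y$ exchanged, the $T_t$ can be chosen injective on sets of full $\mu$-measure.
\end{thm}

We draw two corollaries in the form of the theorem of \cite{BK}. A \emph{capacity} on $G_\omega$ is a finite measure $\rho$ concentrated on $E_\omega$. It satisfies \emph{Hall's condition} if
\begin{equation}\label{eq:hall}
\mu(A)\le\nu(B)+\rho(A\times B^c)\qquad\text{for all Borel }A\subset X,\ B\subset Y.
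\end{equation}

\begin{cor}\label{cor:hall}
A plan of $\infty$-cost at most $\omega$ exists if and only if some capacity on $G_\omega$ satisfies Hall's condition. If such a capacity has atomless bridges or is of convolution type, there is a transport map of $\infty$-cost at most $\omega$.
\end{cor}

The first sentence is classical \cite{Kel,St}; the second is the new part. For finite $Y$ the corollary gives back the theorem of \cite{BK}, see Remark \ref{rmk:BK}. The next corollary needs no hypothesis on a plan or a capacity, and no twist or convexity of the cost.

\begin{cor}\label{cor:curve}
Let $X=\R^n$ with $n\ge2$ and $\mu\ll\Leb^n$. Let $Y\subset\R^m$ be semialgebraic of dimension at most one, let $\nu$ be any probability measure on $Y$, and let $c$ be semialgebraic. Then there is a plan of $\infty$-cost at most $\omega$ if and only if there is such a transport map.

If $Y$ is closed and $c$ is lower semicontinuous, both statements are equivalent to $\nu(B)\le\mu(\Gamma(B))$ for all Borel $B\subset Y$, where $\Gamma(B)$ is the set of neighbors of $B$ in $G_\omega$. In that case an optimal map exists.
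\end{cor}

These results are proved in Section \ref{sec:proofs}. Conditions (a)--(c) are sufficient, and we do not characterize all mixtures of maps. Section \ref{sec:opt} shows, however, that diffuseness is exactly the right substitute for the absence of atoms in (c). Section \ref{sec:ex} gives classes of singular plans to which each condition applies.

\subsection{Literature review}
For finite targets, the replacement of plans by maps goes back to Dvoretzky, Wald and Wolfowitz \cite{DWW}; see \cite{KS} for countable targets and \cite{A} for the related theory of selections of random sets. For general targets, optimal $\mathcal W_\infty$ maps are constructed in \cite{CDJ,J} under geometric assumptions on the cost.

The closest earlier result for arbitrary costs is due to Sudakov \cite{Su} (see also \cite{I}): a plan $\pi\ll\mu\otimes\nu$ with atomless marginals is a mixture of invertible maps. This statement is contained in the case $L=1$ of Theorem \ref{thm:main}(a). Sudakov also studies representations by maps with disjoint graphs, which we do not consider. For singular plans, Gurel-Gurevich and Peled \cite{GP} conjectured that atomless conditional measures suffice for every set of full measure to carry a transport map. Kun \cite{Ku} disproved this. Theorem \ref{thm:main} shows that the conjectured conclusion holds, in a stronger form, in each of the three classes above.

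The proof borrows several ideas. Douglas \cite{D} and Lindenstrauss \cite{L} showed that a plan is extreme exactly when the sums $f(x)+g(y)$ are dense in $L^1$, and Proposition \ref{prop:split} rests on a quantitative failure of this density. Random perturbation along cycles is used to round fractional matchings in finite graphs \cite{GKPS} and in graphings \cite{BKS}. The cancellation of signs against an atomless kernel is familiar from the theory of narrow operators \cite{PR}. Closedness of sum spaces was studied, for another purpose, in \cite{RT}.

\section{Proofs of main results}\label{sec:proofs}
Fix a refining sequence $\mathcal P_k$ of finite Borel partitions of $X$ that separates points. By \emph{random signs on $\mathcal P_k$} we mean a random function $\xi:X\to\{\pm1\}$ that is constant on the cells, with independent uniform values.

\begin{lem}\label{lem:basic}
\begin{enumerate}
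\item Let $U,W$ be Borel maps between standard Borel spaces, and $P$ a finite measure on their common domain. The conditional law of $U$ given $W$ is a.e.\ atomless if and only if $P(U=S(W))=0$ for every Borel $S$.
\item If $\rho$ has atomless bridges of length $L$, so does every finite measure $\sigma\ll\rho$.
\item If $\rho$ has atomless bridges of length $L$, then $x_1,\dots,x_L$ are distinct $P^L_\rho$-a.e.
\end{enumerate}
\end{lem}

\begin{proof}
(1) The forward implication follows by conditioning on $W$. Conversely, the pairs $(w,u)$ such that $u$ is an atom of the conditional law at $w$ form a Borel set with countable sections. By the Lusin--Novikov theorem \cite[Theorem 18.10]{Kec}, countably many Borel graphs cover it.

(2) We have $\sigma_Y\ll\rho_Y$, and $\sigma_x\ll\rho_x$, $\sigma^y\ll\rho^y$ for $\sigma_X$-a.e.\ $x$ and $\sigma_Y$-a.e.\ $y$. Thus $P^L_\sigma\ll P^L_\rho$, and (1) applies.

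(3) Let $\tau$ be the restriction of $\rho$ to a set $\{x=S(y)\}$. Under $P^L_\tau$ we have $x_j=S(y_{j-1})=S(y_j)$ for all $j$, so every $x_j$ equals $S(y_0)$. By (1) and (2), $\tau=0$. Hence almost every $\rho^y$ is atomless, and each $x_j$ a.e.\ avoids the earlier ones.
\end{proof}

For $\sigma\in\Pi(\mu,\nu)$ and Borel $B\subset Y$, put
\[
V_B(\sigma):=\int\sigma_x(B)\bigl(1-\sigma_x(B)\bigr)\,d\mu(x).
\]
We say that $\pi\in\Pi(\mu,\nu)$ is \emph{splittable} if there is $\theta>0$ with the following property. For every $\sigma\in\Pi(\mu,\nu)$ equivalent to $\pi$ and every Borel $B$, there is a Borel $\xi:X\to\{\pm1\}$ such that
\begin{equation}\label{eq:split}
\int|\xi(x)\one_B(y)-f(x)-g(y)|\,d\sigma\ge\theta V_B(\sigma)\quad\text{for all bounded Borel }f,g.
\end{equation}

\begin{prop}\label{prop:split}
A splittable plan is a mixture of maps. If it is also splittable with $X$ and $Y$ exchanged, the maps can be chosen injective on sets of full measure.
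\end{prop}

\begin{proof}
\emph{One step.} Take $\sigma,B,\xi$ as in \eqref{eq:split}. The Hahn--Banach theorem in $L^1(\sigma)$ gives a Borel $h$ with $|h|\le1$ such that $h\sigma$ has zero marginals and $\int\xi\one_Bh\,d\sigma\ge\theta V_B(\sigma)$. Then $\sigma_\pm:=(1\pm h/2)\sigma$ are plans equivalent to $\pi$, with average $\sigma$. For Borel $C\subset Y$ let $q_C(x):=\frac12\int_Ch(x,y)\,d\sigma_x(y)$. Since $(\sigma_\pm)_x(C)=\sigma_x(C)\pm q_C(x)$,
\begin{equation}\label{eq:gain}
\tfrac12\bigl(V_C(\sigma_+)+V_C(\sigma_-)\bigr)=V_C(\sigma)-\int q_C^2\,d\mu .
\end{equation}
For $C=B$ we have $\int q_B^2\,d\mu\ge(\int\xi q_B\,d\mu)^2\ge\theta^2V_B(\sigma)^2/4$.

\emph{Iteration.} Let $\mathcal B$ be a countable family of Borel sets separating the points of $Y$, and let $B_0,B_1,\dots$ list each member infinitely often. Let $\Omega=\{+,-\}^{\mathbb N}$ with the fair coin measure $\mathbb P$. Put $\pi_0=\pi$. Obtain $\pi_{k+1}$ by applying the step to $\pi_k$ and $B_k$, choosing the sign by the next coin. Each $\pi_k$ takes finitely many values, and $(\pi_k)$ is a martingale. By \eqref{eq:gain} and Jensen's inequality, for $B\in\mathcal B$ the numbers $v_k:=\E V_B(\pi_k)$ are nonincreasing, and $v_{k+1}\le v_k-\theta^2v_k^2/4$ whenever $B_k=B$. Therefore $v_k\to0$.

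\emph{The limit.} Give $X$ and $Y$ compact metrizable topologies inducing their Borel structures. Apply martingale convergence to a countable dense set of continuous test functions. For a.e.\ $t\in\Omega$, the $\pi_k$ converge weakly to a plan $\pi_\infty(t)$, and $\pi_k$ is the average of $\pi_\infty$ given the first $k$ coins. In particular $\E\pi_\infty=\pi$.

The measure $\mathbb P(dt)\,\pi_\infty(t)(dx,dy)$ has marginal $\mathbb P\otimes\mu$ on $\Omega\times X$. Let $K_{t,x}(dy)$ be its disintegration. For $\mu$-a.e.\ $x$, the average of $K_{t,x}(B)$ given the first $k$ coins is $(\pi_k)_x(B)$. By concavity of $p(1-p)$,
\[
\int K_{t,x}(B)\bigl(1-K_{t,x}(B)\bigr)\,d(\mathbb P\otimes\mu)\le\E V_B(\pi_k)\longrightarrow0\qquad(B\in\mathcal B).
\]
So almost every $K_{t,x}$ takes only the values $0$ and $1$ on $\mathcal B$, and is a Dirac mass $\delta_{T_t(x)}$. This defines a jointly Borel map with $\pi_\infty(t)=(\Id\times T_t)_\#\mu$ for a.e.\ $t$.

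For the last claim, alternate these steps with the corresponding ones for subsets of $X$. By \eqref{eq:gain} and its transpose, no step increases the expectation of a functional of either kind. The limit is then concentrated on a graph over $Y$ as well.
\end{proof}

To verify \eqref{eq:split}, fix $\sigma$ and $B$. We may assume $V:=V_B(\sigma)>0$. Define a measure of mass $V$ on $X\times Y\times Y$ by
\[
Q(dx,dy,dz):=\one_B(y)\one_{B^c}(z)\,\mu(dx)\,\sigma_x(dy)\,\sigma_x(dz).
\]
For Borel $\varphi\ge0$ we have
\begin{equation}\label{eq:load}
\int\bigl(\varphi(x,y)+\varphi(x,z)\bigr)\,dQ\le\int\varphi\,d\sigma .
\end{equation}
The triangle inequality therefore gives, for all real Borel $f$ and $g$,
\begin{equation}\label{eq:Q}
\int|\xi(x)\one_B(y)-f(x)-g(y)|\,d\sigma\ge\int|\xi(x)-g(y)+g(z)|\,dQ .
\end{equation}
The next lemma bounds the right side from below by means of short cycles.

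\begin{lem}\label{lem:cycle}
Suppose there are signs $s_1,\dots,s_\ell$ and jointly distributed random triples $(x_j,y_j,z_j)$, $1\le j\le\ell$, such that
\begin{enumerate}
\item each triple lies in any Borel set $D$ with probability at most $Q(D)/V+1/(8\ell)$;
\item $\sum_js_j(\delta_{y_j}-\delta_{z_j})=0$ almost surely;
\item $\chi:=\sum_js_j\delta_{x_j}\ne0$ almost surely.
\end{enumerate}
Then \eqref{eq:split} holds for some $\xi$, with $\theta=1/(8\ell^2)$.
\end{lem}

\begin{proof}
For large $k$, with probability at least $1/2$ some cell of $\mathcal P_k$ has nonzero $\chi$-mass. For any such $\chi$, random signs on $\mathcal P_k$ satisfy $\int\xi\,d\chi\neq0$ with probability at least $1/2$, as one sees by flipping the sign of that cell. So we can fix $\xi$ such that the integer $\int\xi\,d\chi$ is nonzero with probability at least $1/4$.

Given $g$, let $D:=\{(x,y,z)\mid|\xi(x)-g(y)+g(z)|\ge1/\ell\}$. By (2),
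\[
\sum_js_j\bigl(\xi(x_j)-g(y_j)+g(z_j)\bigr)=\int\xi\,d\chi ,
\]
so with probability at least $1/4$ some triple is in $D$. By (1), $\ell Q(D)/V+1/8\ge1/4$. The right side of \eqref{eq:Q} is thus at least $Q(D)/\ell\ge V/(8\ell^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\pi$ is a mixture of maps and $\pi(E_\omega)=1$, then almost every $(\Id\times T_t)_\#\mu$ is concentrated on $E_\omega$. By Proposition \ref{prop:split}, it is therefore enough to show that $\pi$ is splittable in each case. Fix a plan $\sigma$ equivalent to $\pi$, and $B$, $V>0$, $Q$ as above.

\medskip\noindent\emph{Case (a).} By Lemma \ref{lem:basic}, $\sigma$ has atomless bridges of the same length $L$ as $\pi$. We construct a random walk $\gamma=(w_0,x_1,w_1,\dots,x_L,w_L)$ whose points $w_j$ alternate between $B$ and $B^c$. Choose $w_0$ from the $y$-marginal of $Q/V$. For odd $j$, choose $(x_j,w_j)$ from the conditional law under $Q$ of $(x,z)$ given $y=w_{j-1}$. For even $j$, use the conditional law of $(x,y)$ given $z=w_{j-1}$. Then each of the triples
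\[
(x_j,w_{j-1},w_j)\quad(j\text{ odd}),\qquad(x_j,w_j,w_{j-1})\quad(j\text{ even})
\]
has law $Q/V$. If the $j$th triple has sign $(-1)^{j-1}$, these triples contribute $\delta_{w_0}-\delta_{w_L}$ to the sum in Lemma \ref{lem:cycle}(2).

The measure $Q$ is a restriction of $\nu(dy)\sigma^y(dx)\sigma_x(dz)$, which is symmetric in $y$ and $z$. Hence every transition of $\gamma$ is a.s.\ absolutely continuous with respect to the corresponding transition of $P^L_\sigma$, and the law of $\gamma$ is absolutely continuous with respect to $P^L_\sigma$. By Lemma \ref{lem:basic}, the points $x_1,\dots,x_L$ are distinct and their joint law given $(w_0,w_L)$ is atomless.

Let $\gamma'$ be a conditionally independent copy of $\gamma$ given $(w_0,w_L)$, and give its triples the opposite signs. The $2L$ triples satisfy (1) and (2) of Lemma \ref{lem:cycle}. Given $\gamma$, the tuple $(x_1',\dots,x_L')$ a.s.\ avoids the finite set $\{x_1,\dots,x_L\}^L$. So some $x'_j$ occurs exactly once among the $2L$ points, which gives (3). Thus \eqref{eq:split} holds with $\theta=1/(32L^2)$.

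\medskip\noindent\emph{Case (b).} In the coordinates $(x,a,b)=(x,y-x,z-x)$ we have $Q\ll\Leb^n\otimes\lambda\otimes\lambda$. So $Q/V$ is within $1/96$ in total variation of a finite convex combination $Q'$ of normalized restrictions of $\Leb^n\otimes\lambda\otimes\lambda$ to boxes $I\times U\times U'$. Here $I$ is a cube and $U,U'$ are bounded Borel sets of positive $\lambda$-measure. By subdividing $U$ and $U'$ we can make their diameters as small as we wish, without changing $Q'$ or the cubes.

Choose a box at random according to its weight. Independently, choose $x_1$ uniformly in $I$, and $a_1,a_2,a_3\in U$ and $b_1,b_2,b_3\in U'$ from the normalized restrictions of $\lambda$. Extend $a_j,b_j$ with period $3$, and for $1\le j\le5$ set
\[
x_{j+1}:=\begin{cases}x_j+b_j-b_{j+1},&j\text{ odd},\\ x_j+a_j-a_{j+1},&j\text{ even}.\end{cases}
\]
The differences $x_j-x_1$ for $j=2,\dots,6$ are
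\begin{equation}\label{eq:diff}
b_1-b_2,\quad b_1-b_2+a_2-a_3,\quad b_3-b_2+a_2-a_3,\quad b_3-b_2+a_1-a_3,\quad a_1-a_3 .
\end{equation}
Put $y_j:=x_j+a_j$, $z_j:=x_j+b_j$ and $s_j:=(-1)^j$ for $1\le j\le6$. Then
\[
z_1=z_2,\quad y_2=y_3,\quad z_3=z_4,\quad y_4=y_5,\quad z_5=z_6,\quad y_6=y_1,
\]
which gives (2) of Lemma \ref{lem:cycle}. Since $\lambda$ is atomless, the differences \eqref{eq:diff} are a.s.\ nonzero, which gives (3). Given the box and all $a_i,b_i$, the point $x_j$ is uniform on a translate of $I$ by a vector of length at most $\operatorname{diam}U+\operatorname{diam}U'$. For small enough diameters, the law of $(x_j,a_j,b_j)$ is therefore within $1/96$ of $Q'$. This gives (1) with $\ell=6$, so \eqref{eq:split} holds with $\theta=1/288$.

\medskip\noindent\emph{Case (c).} Put $\varepsilon:=V/5$. The map $(f,g)\mapsto f(x)+g(y)$ from $L^0(\mu)\times L^0(\nu)$ onto $\mathcal S$ is a continuous linear surjection of complete metrizable topological vector spaces, hence open. The image of the neighborhood $\{(f,g)\mid\nu(|g|>1)<\varepsilon\}$ thus contains all $u\in\mathcal S$ of sufficiently small $L^1(\sigma)$ norm. By scaling, there is $M>0$ such that
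\begin{equation}\label{eq:open}
\begin{gathered}
\text{every $u\in\mathcal S$ with $\|u\|_{L^1(\sigma)}\le2$ equals $\tilde f(x)+\tilde g(y)$ $\sigma$-a.e.}\\
\text{for some real Borel $\tilde f,\tilde g$ with $\nu(|\tilde g|>M)<\varepsilon$.}
\end{gathered}
\end{equation}

Next we choose $\xi$. Let $p(x):=\sigma_x(B)$, $X_1:=\{0<p<1\}$, and
\[
e_\xi(y):=\int\xi(x)\bigl(\one_B(y)-p(x)\bigr)\,d\sigma^y(x).
\]
The integrand vanishes $\sigma$-a.e.\ outside $X_1\times Y$. For bounded Borel $g$,
\begin{equation}\label{eq:e}
\int\xi(x)\bigl(g(y)-g(z)\bigr)\,dQ=\int g\,e_\xi\,d\nu .
\end{equation}
The plan $\sigma$ is diffuse because it is equivalent to $\pi$. By Lemma \ref{lem:basic}(1), the restriction of $\sigma^y$ to $X_1$ is atomless for a.e.\ $y$. For random signs on $\mathcal P_k$, dominated convergence then gives
\[
\E\int e_\xi^2\,d\nu\le\int\sum_{C\in\mathcal P_k}\sigma^y(C\cap X_1)^2\,d\nu(y)\longrightarrow0\qquad(k\to\infty).
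\]
Fix $\xi$ with $\|e_\xi\|_{L^1(\nu)}\le\varepsilon/M$.

We claim that \eqref{eq:split} holds with $\theta=1/2$. Suppose $f,g$ violate it. Then $u=f(x)+g(y)$ has $L^1(\sigma)$ norm at most $2$; take $\tilde f,\tilde g$ from \eqref{eq:open}. With $\Delta:=\tilde g(y)-\tilde g(z)$, inequality \eqref{eq:Q} gives $\int|\xi-\Delta|\,dQ<V/2$. Let $\bar g$ be the truncation of $\tilde g$ to $[-M,M]$, and $\bar\Delta:=\bar g(y)-\bar g(z)$. By \eqref{eq:load}, $\bar\Delta=\Delta$ outside a set of $Q$-measure at most $\varepsilon$. Moreover $\bar\Delta$ always lies between $0$ and $\Delta$, so $|\xi-\bar\Delta|\le\max(1,|\xi-\Delta|)$. Using \eqref{eq:e} for the last step,
\[
\frac V2+\varepsilon\ge\int|\xi-\bar\Delta|\,dQ\ge\int(1-\xi\bar\Delta)\,dQ\ge V-\varepsilon .
\]
This contradicts $\varepsilon=V/5$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:hall}]
A plan concentrated on $E_\omega$ is itself a capacity satisfying \eqref{eq:hall}. Conversely, let $\rho$ satisfy \eqref{eq:hall}. We recall the classical argument that there is a plan $\pi\le\rho$. By weak$^*$ compactness in $L^\infty(\rho)$, the pairs of marginals of the measures $h\rho$, $0\le h\le1$, form a convex set that is compact for the topology induced by bounded Borel functions. If it misses $(\mu,\nu)$, there are bounded Borel $f,g$ with
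\[
\int f\,d\mu-\int g\,d\nu>\int\bigl(f(x)-g(y)\bigr)_+\,d\rho .
\]
But \eqref{eq:hall} gives $\mu(f>s)-\nu(g>s)\le\rho\{g(y)\le s<f(x)\}$, and integration over $s\in\R$ yields the opposite inequality.

Atomless bridges and convolution type both pass from $\rho$ to $\pi\le\rho$, so Theorem \ref{thm:main} gives the map.
\end{proof}

\begin{rmk}\label{rmk:BK}
Let $Y$ be finite and let $\rho$ be the restriction to $E_\omega$ of the product of $\mu$ with counting measure. Suppose the finite graph of \cite{BK} has a perfect matching. Then the points of $A$ with all their neighbors in $B$ have mass at most $\nu(B)$, and the other points of $A$ have mass at most $\rho(A\times B^c)$. So \eqref{eq:hall} holds, and Remark \ref{rmk:ac} applies when $\mu$ is atomless. In \cite{BK} the space $X$ need not be standard Borel. One reduces to that case by recording only the set of neighbors of $x$ and, if $\mu$ is atomless, one real random variable with atomless law.
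\end{rmk}

For the semialgebraic facts used below, including $C^1$ cell decomposition, see \cite{vdD}.

\begin{lem}\label{lem:rank}
Let $W$ be a semialgebraic $C^1$ manifold, and let $\Phi,\Psi$ be semialgebraic $C^1$ maps on $W$ with $\ker d\Phi\not\subset\ker d\Psi$ at every point. Under any finite measure that is absolutely continuous with respect to volume on $W$, the conditional law of $\Psi$ given $\Phi$ is a.e.\ atomless.
\end{lem}

\begin{proof}
The rank of $d\Phi$ is semialgebraic, hence locally constant outside a set of lower dimension. Near any other point, choose coordinates in which the fibers of $\Phi$ are parallel affine slices. On each slice $\Psi$ has nowhere vanishing differential, so its level sets are null in the slice. By Fubini's theorem, $\{\Psi=S(\Phi)\}$ has volume zero for every Borel $S$. Now use Lemma \ref{lem:basic}(1).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:curve}]
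Let $\pi$ be a plan concentrated on $E_\omega$. After a semialgebraic bijection we may assume $Y\subset\R$. By cell decomposition, $\R^n$ is, up to a null set, a finite disjoint union of open cells over each of which $E_\omega$ is a finite disjoint union of open bands and graphs of semialgebraic $C^1$ functions. Refining the cells, we may assume that each function is constant or has nowhere vanishing gradient. Call an edge \emph{free} if it lies in a band or on a constant graph.

Each band is a countable disjoint union of half-open boxes. On each box of positive mass, replace $\pi$ by the product measure with the same marginals. The result, still called $\pi$, is a plan on $E_\omega$ whose restriction to the free edges is absolutely continuous with respect to $\mu\otimes\nu$. For every Borel $S$,
\begin{equation}\label{eq:nograph}
\pi\{x=S(y)\}=0 .
\end{equation}
On the free edges this is Fubini's theorem. On the other graphs it follows from Lemma \ref{lem:rank} with $\Psi=\Id$, because $n\ge2$.

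We show that $\pi$ has atomless bridges with $L=2$. By Lemma \ref{lem:basic}(1), we may treat finitely many classes of walks $(y_0,x_1,y_1,x_2,y_2)$ separately.

Suppose one of the last three edges is free. Given the past, a free step lands with a law absolutely continuous with respect to $\mu$ or $\nu$, and later steps preserve this property. So on this class the law of $((x_1,y_0),y_2)$ is absolutely continuous with respect to $\pi\otimes\nu$. By \eqref{eq:nograph} and Fubini's theorem, every event $\{x_1=S(y_0,y_2)\}$ is null. If the first edge is free, apply this argument to the reversed walk, which has the same law.

In the remaining classes we have $y_0=f_1(x_1)$, $y_1=f_2(x_1)=f_3(x_2)$ and $y_2=f_4(x_2)$, where the $f_i$ have nonvanishing gradients. By the coarea formula, on such a class $y_1$ has a Lebesgue density. Given $y_1$, the law of $(x_1,x_2)$ on this class is absolutely continuous with respect to the product of the surface measures on $\{f_2=y_1\}$ and $\{f_3=y_1\}$. Hence $(x_1,x_2)$ has a density on the manifold $W=\{f_2(x_1)=f_3(x_2)\}$, of dimension $2n-1\ge3$. The map $\Phi=(f_1(x_1),f_4(x_2))$ has rank at most $2$, so Lemma \ref{lem:rank} applies with $\Psi=\Id$.

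Theorem \ref{thm:main} now gives a map. If $Y$ is closed and $c$ is lower semicontinuous, every $E_\omega$ is closed. Strassen's theorem \cite[Theorem 11]{St} says that a closed relation between Polish spaces carries a plan exactly when the stated inequality holds. An optimal plan exists by weak compactness of $\Pi(\mu,\nu)$, and the first part turns it into an optimal map. (If the optimal value is infinite, any transport map will do.)
\end{proof}

\section{Optimality of the hypotheses}\label{sec:opt}
Conditions (a)--(c) depend only on the null sets of $\pi$. So Theorem \ref{thm:main} applies to every probability measure equivalent to $\pi$, viewed as a plan between its own marginals. For this conclusion diffuseness is necessary.

\begin{prop}
If every probability measure equivalent to $\pi$ is a mixture of maps, then $\pi$ is diffuse. For plans with closed sum space the two properties are therefore equivalent.
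\end{prop}

\begin{proof}
Suppose $S$ witnesses that $\pi$ is not diffuse. Take a countable family of Borel subsets of $Y$ that separates points and is closed under complements. For some member $B$, the set
\[
A:=\{x\mid\pi_x(B\cap S^{-1}(x))>0,\ \pi_x(B^c)>0\}
\]
has positive measure. Let $\alpha$ be the normalized restriction of $\mu$ to $A$, let $\varepsilon:=1/10$, and put
\[
\tau:=\alpha(dx)\,\tfrac12\bigl[\pi_x(dy\mid B\cap S^{-1}(x))+\pi_x(dy\mid B^c)\bigr],\qquad\sigma:=(1-\varepsilon)\tau+\varepsilon\pi .
\]
Then $\sigma$ is equivalent to $\pi$, and $\sigma\{y\in B,\ x\ne S(y)\}\le\varepsilon$. If $\sigma$ were a mixture of maps, the plan of some transport map $T$ from $\sigma_X$ to $\sigma_Y$ would obey the same bound. With $A':=T^{-1}(B)$ this gives
\[
\sigma_X(A')-\varepsilon\le\sigma_Y(B\cap S^{-1}(A'))\le\tfrac{1-\varepsilon}2\,\alpha(A')+\varepsilon\le\tfrac12\sigma_X(A')+\varepsilon .
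\]
Thus $\sigma_X(A')\le4\varepsilon=0.4$. But $\sigma_X(A')=\sigma_Y(B)\ge(1-\varepsilon)/2=0.45$, a contradiction.
\end{proof}

\begin{rmk}
Diffuseness alone is not sufficient, by Kun's example \cite{Ku}. Corollary \ref{cor:curve} fails for $n=1$. Take $\mu$ uniform on $[0,1]$, $\nu$ uniform on $[-1,1]$, and $c(x,y)=\bigl|x-|y|\bigr|$. There is exactly one plan of cost zero, and it divides each $x$ equally between $x$ and $-x$.
\end{rmk}

\section{Examples}\label{sec:ex}
Each of the following classes contains plans that have an atomless target and are singular with respect to $\mu\otimes\nu$. Such plans lie outside the scope of the theorems of \cite{BK} and \cite{Su} quoted above.

\begin{ex}[Surface measures]
Let $M\subset\R^n\times\R^m$ be a semialgebraic $C^1$ manifold of dimension $d>m$ on which both projections are submersions. Then every finite measure $\rho$ with a density on $M$ has atomless bridges, with $L=m+1$.

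Indeed, the walks with all edges in $M$ form a semialgebraic $C^1$ manifold $W$ of dimension $m+L(d-m)+L(d-n)$. By the coarea formula, $P^L_\rho$ has a density on $W$. The tangent vectors with vanishing $y_0$ and $y_L$ components form a space of dimension at least $\dim W-2m>L(d-n)$. Those with vanishing $y_0,x_1,\dots,x_L$ components form a space of dimension at most $L(d-n)$. So Lemma \ref{lem:rank} applies with $\Phi=(y_0,y_L)$ and $\Psi=(x_1,\dots,x_L)$.
\end{ex}

\begin{ex}[Prescribed displacements]
Let $\mu\ll\Leb^n$, let $\lambda$ be any atomless probability measure on $\R^n$, and let $K$ be a Borel set with $\lambda(K)=1$. For instance, $K$ may be a Cantor set of dimension zero. The image of $\mu\otimes\lambda$ under $(x,a)\mapsto(x,x+a)$ is of convolution type, and so is its transpose. Hence there is an almost everywhere injective map $T$ with $T_\#\mu=\mu*\lambda$ and $T(x)-x\in K$ for $\mu$-a.e.\ $x$.
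\end{ex}

\begin{ex}[Maximal correlation less than one]
Suppose that under $\pi$ the correlation of $F(x)$ and $G(y)$ is at most $r<1$ for all nonconstant square integrable $F,G$. Then $\pi$ has closed sum space, so it is a mixture of maps as soon as almost every $\pi^y$ is atomless.

To see this, let $f_k(x)+g_k(y)\to0$ in measure, and shift constants so that $g_k$ has median zero. Let $F_k,G_k$ be the truncations of $-f_k,g_k$ to $[-1,1]$. Then
\[
(1-r^2)\operatorname{Var}G_k\le\|G_k-F_k\|_{L^2(\pi)}^2\longrightarrow0 .
\]
So $g_k\to0$ in measure, and then $f_k\to0$ in measure. Thus $\mathcal S$ is linearly homeomorphic to the complete space $(L^0(\mu)\times L^0(\nu))/\R(1,-1)$, and is closed.
\end{ex}

\end{document}
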